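# Bus-Level Small-Signal Guarantees for Next-Generation Grid Codes: A Logarithmic Nadir Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the performance certificates of the next-generation grid codes (NGGCs) of Häberle et al. Those certificates concern an average-mode frequency and open-loop voltages, and their nadir estimate is approximate and covers about five seconds. In the same linearized, quasi-stationary and decoupled model, we bound the exact closed-loop response at every bus of every network. The devices may be heterogeneous and of any order. They must be stable, strictly proper and output strictly passive, after a loop shift in the voltage channel.

*(i) Finite horizon.* If each device has passivity index at least $\eta$ and inertia at least $\tau\eta$, the response to a unit step stays below $[\frac54+\frac1{2\pi}\ln(\frac54+\frac t\tau)]/\eta$ up to time $t$. For $t\ge5\tau$, this is within $1/\eta$ of the worst case. The eight original frequency conditions do not stop the growth: they allow arbitrarily large nadirs whenever some virtual synchronous machine meets them with margin.

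*(ii) Infinite horizon.* One further local phase condition makes all oscillatory modes decay at least at a prescribed rate $\alpha$, and caps the bound at its value for $t=6/\alpha$. The coefficient $1/(2\pi)$ remains optimal.

## I. Introduction

A grid code constrains individual devices in order to protect the whole system. Häberle, Zhuang, He, Huang, Hug and Dörfler [1] proposed to state such constraints as Nyquist-plot envelopes, with no assumption on the controller structure. Their main result is that these local conditions give closed-loop stability together with bounds on the nadir, the rate of change of frequency (RoCoF) and the steady-state deviation.

The performance part of that result has three limitations. First, it concerns reduced models, whereas protection relays act on actual bus quantities. Second, its nadir factor 2.5 is obtained by dropping a high-frequency tail and stopping the response at about five seconds. Third, its damping guarantee is qualitative.

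This work addresses all three within the model of [1]. Theorem 1 bounds the exact closed loop, with constants independent of network size, topology and line strength. For frequency control on a finite horizon, it uses a subset of the conditions of [1]. With one additional local condition, it covers all times and gives an explicit decay rate. Theorem 2 shows that the nadir bounds have the optimal leading constant, and that the time restriction in [1] cannot simply be dropped.

Decentralized stability certificates are well developed [2]–[4], and unit-level performance specifications on Bode plots are given in [5]. Earlier time-domain results for networks use uniform or proportional machine parameters, or perturbations of them [6], [7], or rely on high connectivity [8]. Decentralized conditions for pole locations appear in [9], [10], and our pole-location argument is a positivity argument of the kind used in [10]. We know of no earlier bus-level nadir bound that covers non-parametric heterogeneous devices on all networks. The proofs adapt two classical tools: Landau's square-root method for bounded analytic functions [11], and Krein's representation of Stieltjes functions [12].

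Section II fixes the model, Section III states the certificates, and Section IV turns them into grid codes. Section V gives two analytical examples, and Section VI concludes. The proofs are in the appendices.

## II. Power System Model

### A. Small-Signal Network Dynamics

We use the Kron-reduced model of [1] with $n$ buses. Let $v_i>0$ be the steady-state voltage magnitudes, $b_{ij}=b_{ji}\ge0$ the line susceptances, and $\rho$ the common resistance-to-inductance ratio. Put $\bar b_{ij}=b_{ij}/(1+\rho^2)$.

The active-power flows are $\frac1sL^{\rm fp}\Delta f$, where $L^{\rm fp}$ is the Laplacian with weights $2\pi\bar b_{ij}v_iv_j$. The reactive-power flows are $N^{\rm vq}\Delta|v|$, where

$$N^{\rm vq}_{ii}=\sum_{j\ne i}\bar b_{ij}(2v_i-v_j),\qquad N^{\rm vq}_{ij}=-\bar b_{ij}v_i\quad(j\ne i).$$

### B. Small-Signal Device Dynamics

Device $i$ obeys $\Delta f_i=-D_i^{\rm pf}(s)\Delta p_i$ and $\Delta|v|_i=-D_i^{\rm qv}(s)\Delta q_i$. Both transfer functions are nonzero and real rational, of arbitrary order.

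### C. Interconnected Power System Model

Both closed loops can be written in terms of

$$T(s)=\big(Y(s)+S+L/s\big)^{-1},\qquad Y=\operatorname{diag}(Y_i),\tag{1}$$

with real symmetric matrices $S,L\succeq0$.

For the pf-channel, take $Y_i=1/D_i^{\rm pf}$, $S=0$ and $L=L^{\rm fp}$. A disturbance $\Delta p_{\rm d}$ then gives $\Delta f=T\Delta p_{\rm d}$.

For the qv-channel, take $L=0$, $V=\operatorname{diag}(v_i)$ and

$$c_i^\star=\sum_{j\ne i}\bar b_{ij}\frac{(v_i-v_j)^2}{v_j},\qquad Y_i=\frac{1/D_i^{\rm qv}-c_i^\star}{v_i},\qquad S=V^{-1}\big(N^{\rm vq}+\operatorname{diag}(c_i^\star)\big).\tag{2}$$

Then $\Delta|v|=TV^{-1}\Delta q_{\rm d}$. Here $S_{ii}=\sum_{j\ne i}\bar b_{ij}v_i/v_j$ and $S_{ij}=-\bar b_{ij}$. Hence $S$ is symmetric, and

$$x^\top Sx=\sum_{i<j}\bar b_{ij}\frac{(v_ix_i-v_jx_j)^2}{v_iv_j}\ge0.$$

We write $D_i=1/Y_i$, and $H(t)$ for the step response matrix of $T$, which is real and symmetric. The notation $\pm X\preceq\operatorname{diag}(w_i)$ stands for both inequalities. For symmetric $X$, it implies $|X_{ij}|\le\sqrt{w_iw_j}$ and $\|X\|_2\le\max_iw_i$.

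## III. Device-Level Certification Methods

For a reference disturbance $\bar p$, the frequency code of [1] imposes the following conditions on $D=D_i^{\rm pf}$, for $\omega\ge0$.

| Label | Condition | Label | Condition |
|---|---|---|---|
| (1-i) | $D$ stable, strictly proper | (1-v) | $\Vert D\Vert_\infty\le\Delta f_{\max}/(2.5\bar p)$ |
| (1-ii) | $\operatorname{Re}D(\mathrm j\omega)>0$ | (1-vi) | $\vert D(0)\vert\le\Delta f_{\rm ss,max}/\bar p$ |
| (1-iii) | $\arg D(\mathrm j\omega)\in[-\frac\pi2,\frac\pi6]$ | (1-vii) | $\vert\lim_{s\to\infty}sD(s)\vert\le\Delta\dot f_{\max}/\bar p$ |
| (1-iv) | $\vert D(\mathrm j\omega)\vert\le\varepsilon_{\rm f}$ for $\omega\ge\omega_{\rm bw}$ | (1-viii) | $\operatorname{Re}[1/D(\mathrm j\omega)]\ge\eta_{\rm f}$ |

A virtual synchronous machine (VSM) is a device with $D(s)=1/(ms+d)$ and $m,d>0$.

### A. Stability Certification Criteria

We require of each device:

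- **(C-i)** $D_i$ is stable and strictly proper.
- **(C-ii)** $Y_i(\mathrm j\omega)$ is finite and $\operatorname{Re}Y_i(\mathrm j\omega)\ge\eta_i>0$ for all $\omega\ge0$.

In the pf-channel, these are (1-i), (1-ii) and (1-viii), with a device-dependent passivity index $\eta_i$.

**Proposition 1.** *A channel whose devices satisfy (C-i) and (C-ii) is internally stable.*

This is the usual passivity argument. In the qv-channel, (2) refines the loop shift of [1], [3]. The shift used in [1] is $c_i=0.8\sum_{j\ne i}\bar b_{ij}/v_i$, and $c_i^\star\le c_i/16$ when all voltages lie in $[0.9,1.1]$.

### B. Performance Certification Criteria

Under (C-i) and (C-ii), the inertia $m_i=\lim_{s\to\infty}Y_i(s)/s$ is finite and positive (Appendix A). Condition (1-vii) is a lower bound on it. Put

$$E=\operatorname{diag}(\eta_i),\qquad M=\operatorname{diag}(m_i),\qquad\tau=\min_i\frac{m_i}{\eta_i},\qquad\Lambda(x)=\frac54+\frac1{2\pi}\ln\Big(\frac54+x\Big).$$

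For a rate $\alpha>0$, let $Q_\alpha=\{s:\operatorname{Re}s>-\alpha,\ \operatorname{Im}s>0\}$. The additional condition is:

- **(C-iii)** $\operatorname{Im}[sY_i(s)]\ge0$ at every $s\in Q_\alpha$ where $Y_i$ is finite.

For $b>0$, we also define the local quantity

$$B_i(b)=\frac2\pi\int_0^\infty\frac{D_i(\sigma(y))}{\sigma(y)}\,dy,\qquad\sigma(y)=\sqrt{y^2+b^2+\alpha^2}-\alpha.\tag{3}$$

**Theorem 1 (Bus-level performance).** *Let all devices satisfy (C-i) and (C-ii). The following hold for every $n$, all real symmetric $S,L\succeq0$, and all $t>0$.*

*(a) Steady state and rate of change: $0\preceq T(0)\preceq\operatorname{diag}(D_i(0))$ and $\pm\dot H(t)\preceq M^{-1}$.*

*(b) Nadir on a finite horizon:*

$$\pm H(t)\preceq\Lambda(t/\tau)\,E^{-1}.\tag{4}$$

*If all devices also satisfy (C-iii), then in addition:*

*(c) Nadir for all times:*

$$\pm H(t)\preceq\Lambda\Big(\frac6{\alpha\tau}\Big)E^{-1},\qquad\pm H(t)\preceq\operatorname{diag}\big(B_i(2\alpha)\big)\preceq\frac{M^{-1}}{2\alpha}.\tag{5}$$

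*(d) Damping: every non-real closed-loop pole $s$ has $\operatorname{Re}s\le-\alpha$, and hence damping ratio at least $\alpha/|s|$. Moreover, $H(t)$ is a finite sum of real exponentials plus a remainder $H_{\rm osc}(t)$ with $\pm H_{\rm osc}(t)\preceq te^{-\alpha t}M^{-1}$.*

**Remark 1 (Average mode).** The function $\sum_iY_i$ inherits each of the conditions, with index $\sum_i\eta_i$ and inertia $\sum_im_i$. The average-mode step response of [1] is therefore at most $\Lambda(t/\tau)/\sum_i\eta_i$ in magnitude. For equal indices this decreases as $1/n$, unlike the estimate in [1].

**Remark 2 (Gain version).** Bound (4) is weak when a passivity index is small. With $\gamma=\max_i\|D_i\|_\infty$ and $m=\min_im_i$, conditions (C-i) and (C-ii) also give (Appendix C)

$$\|H(t)\|_2\le\gamma\Big(1+\operatorname{arsinh}\frac t{\gamma m}\Big).\tag{6}$$

We do not claim that the constant in (6) is optimal.

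**Remark 3 (Checking the phase condition).** Under (C-i) and (C-ii), each of the following implies (C-iii) (Appendix A):

- $Y_i(s-2\alpha)$ is positive real.
- $Y_i$ has no poles in $\operatorname{Re}s\ge-\alpha$, and $\operatorname{Im}[sY_i(s)]\ge0$ on the ray $s=-\alpha+\mathrm j\omega$, $\omega\ge0$.

### C. Sharpness of the Criteria

If all buses of a pf-network carry the same device $D$, then $T\mathbf 1=D\mathbf 1$ and the average mode is $D/n$. Lower bounds for a single device therefore carry over to every such network.

**Theorem 2 (Lower bounds).** *Let $\tau>0$. In (a) and (b), the devices satisfy (C-i) and (C-ii) with index $1$ and inertia $\tau$.*

*(a) For each $t\ge5\tau$, some device has a step response exceeding $\Lambda(t/\tau)-1$ at a time in $[0,t]$.*

*(b) If $\ell=\ln\frac1{\alpha\tau}\ge20$, some device satisfying (C-iii) has a step response exceeding $\frac1{2\pi}(\ell-\ln\ell)-4$ at some time.*

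*(c) Suppose that some VSM satisfies (1-iv)–(1-viii) with strict inequalities. Then the devices satisfying (1-i)–(1-viii) have arbitrarily large step-response peaks.*

Thus $1/(2\pi)$ is the optimal coefficient in (4) and in the first bound of (5). Part (c) shows that the eight conditions do not imply the nadir specification of [1] as written, with a supremum over all $t>0$. The examples have high order and peak late, so they do not contradict the five-second estimate derived there.

The next statement is a converse in the spirit of [2].

**Proposition 2.** *Let $\alpha>0$, and let a device satisfy (C-i) and (C-ii) but not (C-iii). For every $m_0>0$, there is a connected pf-network with a non-real pole in $\operatorname{Re}s>-\alpha$, in which each bus carries either this device or a VSM with $Y=m(s+2\alpha)$ and $m\ge m_0$.*

These VSMs satisfy (C-i)–(C-iii). A code that admits them, and guarantees the rate $\alpha$ on all networks, therefore cannot admit such a device.

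## IV. Next Generation Grid Code

The operator fixes $\bar p$, the performance limits and a rate $\alpha>0$. It sets $m=\bar p/\Delta\dot f_{\max}$ and chooses $\eta$ such that

$$\frac{\bar p}{\eta}\,\Lambda\Big(\frac{6\eta}{\alpha m}\Big)\le\Delta f_{\max}.\tag{7}$$

Every sufficiently large $\eta$ works.

**NGGC 1′ (Frequency Regulation).** *For each unit, $Y_i=1/D_i^{\rm pf}$ shall satisfy (C-i)–(C-iii) with $\eta_i=\eta$, together with $m_i\ge m$ and $Y_i(0)\ge\bar p/\Delta f_{\rm ss,max}$.*

**NGGC 2′ (Voltage Regulation).** *For each unit, the function $Y_i$ in (2) shall satisfy the same requirements, with voltage limits in place of frequency limits, and with $\bar q/\min_jv_j$ in place of $\bar p$.*

Here $\bar q$ is the reference reactive-power step. The voltage code includes a rate-of-change limit, which [1] does not impose.

By Theorem 1, all limits then hold at every bus of every network. This covers all step disturbances with $\|\Delta p_{\rm d}\|_2\le\bar p$ and $\|\Delta q_{\rm d}\|_2\le\bar q$, with no restriction on the horizon. If only the limits up to a time $t_{\max}$ matter, (C-iii) can be dropped and $6/\alpha$ replaced by $t_{\max}$ in (7).

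## V. Case Studies

### A. Case Study I: The Factor 2.5

Take $\Delta f_{\max}=0.8$ Hz and $\Delta\dot f_{\max}=2.5$ Hz/s, from the ranges quoted in [1]. Let $1/\eta$ equal the gain limit in (1-v), so that $\bar p/\eta=0.32$ Hz. Condition (1-vii) then gives $\tau\ge0.128$ s.

By (4), the bus-level nadir factor is below $1.84$ for the first 5 s, and below $2.5$ for the first 329 s. If (C-iii) holds with $\alpha=0.02\ {\rm s}^{-1}$, then (5) makes the factor $2.5$ valid for all times.

### B. Case Study II: Machines with Turbine Dynamics

Let $Y_i=m_is+d_i+r_i/(1+\theta_is)$ with positive parameters. Then

$$\frac{\operatorname{Im}[sY_i(s)]}{\operatorname{Im}s}=2m_i\operatorname{Re}s+d_i+\frac{r_i}{|1+\theta_is|^2}.$$

Hence (C-i)–(C-iii) hold with $\eta_i=d_i$ and $\alpha=\min_id_i/(2m_i)$.

For $b=2\alpha$ in (3), we have $\sigma^2+2\alpha\sigma=y^2+4\alpha^2$ and $\sigma\ge\sigma_0=(\sqrt5-1)\alpha$. Therefore

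$$B_i(2\alpha)\le\Big(4\alpha^2m_i^2+\frac{m_ir_i\sigma_0}{1+\theta_i\sigma_0}\Big)^{-1/2}.$$

For $(m_i,d_i,r_i,\theta_i)=(10,7,14,7)$ and $\alpha=0.35$, this gives $|H_{ii}(t)|\le0.125$. The bound holds on any network whose other devices satisfy (C-i)–(C-iii) with this $\alpha$. For comparison, the islanded machine peaks at about $0.098$.

## VI. Conclusion

Local NGGC-type conditions control the exact small-signal response at every bus. For a given passivity index and inertia, the worst nadir grows logarithmically with the horizon, with coefficient $1/(2\pi)$. A local phase condition caps this growth and certifies a decay rate.

We have not determined the optimal additive constants. Line dynamics, coupling between the two channels, and current limits lie outside the model.

## Appendix A: Proof of Proposition 1, Theorem 1(a) and Remark 3

We use two standard facts about a nonzero rational positive real function $Z$ [13]. First, $Z=ms+Z_0$, where $m\ge0$ and $Z_0$ is proper and positive real, possibly zero. Second, $|\arg Z(s)|\le|\arg s|$ for $\operatorname{Re}s>0$.

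*1) Devices.* Condition (C-ii) gives $|2\eta_iD_i-1|\le1$ on the imaginary axis. By (C-i) and the maximum principle, the inequality is strict in the open right half-plane. So $Y_i$ has no poles in $\operatorname{Re}s\ge0$, and $Y_i-\eta_i$ is positive real. Since $Y_i$ is unbounded at infinity, $0<m_i<\infty$, and

$$0<D_i(\sigma)\le\frac1{\eta_i+m_i\sigma}\le\frac1{\eta_i(1+\tau\sigma)},\qquad\sigma>0.\tag{8}$$

*2) Stability.* For $\operatorname{Re}s\ge0$ and $s\ne0$, the Hermitian part of $Y+S+L/s$ is at least $E$. Hence $\|T(s)\|_2\le1/\min_i\eta_i$ there. The rational matrix $T$ thus has no poles in the closed right half-plane.

The four closed-loop transfer matrices are $T$, $YT$, $TY$ and $Y-YTY$. For the original qv-loop, replace $T$ by $TV^{-1}$ and $Y$ by $VY+\operatorname{diag}(c_i^\star)$. None of these matrices has a pole in $\operatorname{Re}s\ge0$. They are proper because the devices are strictly proper and the network is proper. This proves Proposition 1.

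*3) Steady state.* For real $\sigma>0$, we have $T(\sigma)^{-1}\succeq Y(\sigma)\succ0$, so

$$0\prec T(\sigma)\preceq\operatorname{diag}(D_i(\sigma)).\tag{9}$$

Letting $\sigma\to0$ gives the first claim of Theorem 1(a).

*4) Reduction to a scalar.* Fix a real vector $p$ with $p^\top E^{-1}p=1$. Let $T_p=p^\top Tp$, with impulse response $g$ and step response $h=p^\top Hp$. For $s=\mathrm j\omega\ne0$ and $x=Tp$, Cauchy–Schwarz gives

$$\operatorname{Re}T_p=\operatorname{Re}(x^*T^{-1}x)\ge x^*Ex\ge|T_p|^2.\tag{10}$$

Equivalently, $|2T_p-1|\le1$ on the imaginary axis. Also $sT(s)\to M^{-1}$ as $s\to\infty$, so $g(0^+)=p^\top M^{-1}p\le1/\tau$.

As in the RoCoF argument of [1], we use

$$g(t)=\frac1\pi\int_{\mathbb R}\operatorname{Re}T_p(\mathrm j\omega)\cos(\omega t)\,d\omega.$$

Since $\operatorname{Re}T_p\ge0$, we get $|g(t)|\le g(0^+)$, which completes Theorem 1(a). Parseval's identity and (10) further give

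$$\|g\|_2^2\le\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}T_p(\mathrm j\omega)\,d\omega=\frac{g(0^+)}2\le\frac1{2\tau}.\tag{11}$$

*5) Remark 3.* Let $s\in Q_\alpha$ and $z=s+2\alpha$. Then $0<\arg z\le\arg s$. Also $\arg s+\arg z<\pi$, because $\operatorname{Im}(sz)>0$. In the first case of the remark, $|\arg Y_i(s)|\le\arg z$. Hence $\arg[sY_i(s)]\in[0,\pi]$.

In the second case, consider $\operatorname{Im}[sY_i(s)-m_is(s+2\alpha)]$. This function is harmonic in the quadrant $Q_\alpha$, is $O(|s|)$ at infinity, and is nonnegative on the boundary. By the Phragmén–Lindelöf principle, it is nonnegative in $Q_\alpha$. Adding $m_i\operatorname{Im}(sz)>0$ gives (C-iii). ∎

## Appendix B: Proof of Theorem 1(b)

Let $\xi_k=4^{-k}\binom{2k}k$ and $G_J=\sum_{k=0}^J\xi_k^2$. The $\xi_k$ are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{k=0}^j\xi_k\xi_{j-k}=1$ for every $j$.

Wallis' inequalities [14] state that $\frac1{\pi(k+1/2)}\le\xi_k^2\le\frac1{\pi(k+1/4)}$ for $k\ge1$. Comparing sums with integrals, and using convexity of $1/x$ for the upper bound, we obtain

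$$1+\frac1\pi\ln\frac{J+2}2\le G_J\le1+\frac1\pi\ln\frac{4J+3}3.\tag{12}$$

Take $g$ and $h$ from Appendix A, extended by zero to negative times. Rescale time so that $\tau=1$. We must show that $|h(t)|\le\Lambda(t)$.

*1) A local average.* Put $J=\lceil t-\frac12\rceil$ and $t'=t+\frac12$, so that $J<t'\le J+1$. Let the function $\xi$ equal $\xi_k$ on $[k,k+1)$ for $0\le k\le J$, and zero elsewhere. Then $\|\xi\|_2^2=G_J$, and

$$(\xi*\xi)(u)=\min(u,1),\qquad0\le u\le J+1.$$

Consequently,

$$(g*\xi*\xi)(t')=\int_{t-1/2}^{t+1/2}h(u)\,du=:\bar h.$$

Since $|2T_p-1|\le1$ on the imaginary axis, $\|2g*\xi-\xi\|_2\le\|\xi\|_2$. Cauchy–Schwarz gives

$$|2\bar h-\min(t',1)|=\big|\big((2g*\xi-\xi)*\xi\big)(t')\big|\le G_J.$$

Thus $|\bar h|\le(1+G_J)/2$.

*2) The averaging error.* We have $h(t)-\bar h=\int g(u)\chi(u)\,du$, where

$$\chi(u)=\operatorname{sign}(t-u)\max\big(\tfrac12-|t-u|,0\big),\qquad\|\chi\|_2^2=\tfrac1{12}.$$

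By (11), $|h(t)-\bar h|\le1/\sqrt{24}$.

*3) Conclusion.* By (12) and $J<t+\frac12$,

$$|h(t)|\le1+\frac1{2\pi}\ln\frac43+\frac1{\sqrt{24}}+\frac1{2\pi}\ln\Big(t+\frac54\Big).$$

The first three terms sum to less than $1+0.04579+0.20413<\frac54$. ∎

## Appendix C: Proof of Theorem 1(c), (d) and Remark 2

For $\lambda\ge0$, let $h_\lambda$ be the impulse response of $1/(s^2+2\alpha s+\lambda)$. The energy $\dot h_\lambda^2+\lambda h_\lambda^2$ starts at 1 and does not increase, so $|h_\lambda(t)|\le t$.

### A. The Network Response as a Mixture of Oscillators

We use Krein's theorem [12]. Let $K$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with $\operatorname{Im}K\le0$ in the upper half-plane. Then

$$K(u)=c+\int_{[0,\infty)}\frac{d\mu(\lambda)}{u+\lambda}$$

for a constant $c\ge0$ and a nonnegative measure $\mu$.

Under (C-iii), $sY_i(s)$ has no pole in $Q_\alpha$, since its imaginary part would change sign near a pole. It is nonconstant, so its imaginary part is strictly positive in $Q_\alpha$.

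For $s\in Q_\alpha$, the matrix $A=sY+sS+L$ therefore satisfies $\operatorname{Im}(x^*Ax)>0$ for all $x\ne0$. In particular, it is invertible. Taking $x=A^{-1}p$ gives

$$\operatorname{Im}[T_p(s)/s]=-\operatorname{Im}(x^*Ax)<0.$$

The map $u=s^2+2\alpha s$ sends $\operatorname{Re}s>-\alpha$ conformally onto $\mathbb C\setminus(-\infty,-\alpha^2]$. It sends $Q_\alpha$ onto the upper half-plane, and $(0,\infty)$ onto itself. By (9) and conjugate symmetry, Krein's theorem applies to $K(u)=T_p(s)/s$.

Since $uK(u)\to p^\top M^{-1}p$ as $u\to+\infty$, we have $c=0$, and $\mu$ has total mass $p^\top M^{-1}p$. Fubini's theorem and uniqueness of Laplace transforms now give

$$p^\top H(t)p=\int h_\lambda(t)\,d\mu(\lambda).\tag{13}$$

Next, integrate the identity $(\lambda+b^2)^{-1/2}=\frac2\pi\int_0^\infty(y^2+b^2+\lambda)^{-1}dy$ against $\mu$. By (9),

$$\int\frac{d\mu(\lambda)}{\sqrt{\lambda+b^2}}=\frac2\pi\int_0^\infty K(y^2+b^2)\,dy\le\sum_ip_i^2B_i(b).\tag{14}$$

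The right-hand side does not depend on the network.

### B. Oscillation Damping

Neither $Y$ nor $T$ has a pole in $Q_\alpha$ or its mirror image. The same is then true of the four closed-loop transfer matrices.

As a function of $u$, the matrix $T(s)/s$ is meromorphic and real along $(-\alpha^2,0]$. It has finitely many poles $-\lambda_k$ there, with residues $R_k$. By Stieltjes inversion, the restriction of $\mu$ to $[0,\alpha^2)$ consists of atoms of mass $p^\top R_kp$ at the points $\lambda_k$.

Each $h_{\lambda_k}$ is a linear combination of two real exponentials. For $\lambda\ge\alpha^2$, we have $|h_\lambda(t)|\le te^{-\alpha t}$. By (13), part (d) holds with $H_{\rm osc}=H-\sum_kh_{\lambda_k}R_k$.

### C. The Device-Specific Nadir Bound

The function $(\dot h_\lambda+2\alpha h_\lambda)^2+\lambda h_\lambda^2$ starts at 1 and has derivative $-4\alpha\lambda h_\lambda^2\le0$. For $\lambda>0$, the maximum of $|h_\lambda|$ is attained where $\dot h_\lambda=0$. Hence

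$$|h_\lambda(t)|\le(\lambda+4\alpha^2)^{-1/2}.$$

This also holds for $h_0=(1-e^{-2\alpha t})/(2\alpha)$. Equations (13) and (14) give $\pm H(t)\preceq\operatorname{diag}(B_i(2\alpha))$.

For device $i$ alone, with $S=L=0$, (14) is an equality and $\mu$ has mass $p_i^2/m_i$. Therefore $B_i(2\alpha)\le1/(2\alpha m_i)$.

### D. The Logarithmic Nadir Bound

For $t\le6/\alpha$, the first bound of (5) follows from (4). For $t\ge6/\alpha$, we claim that

$$|h_\lambda(t)|\le\tfrac14(\lambda+\alpha^2/4)^{-1/2}.\tag{15}$$

Rescale so that $\alpha=1$. The claim becomes $2|h_\lambda(t)|\le(1+4\lambda)^{-1/2}$ for $t\ge6$. There are three cases.

*1) $0\le\lambda\le\frac34$.* Put $a=1-\sqrt{1-\lambda}\in[0,\frac12]$. Then $\lambda\le2a$ and $(1-a)^{-1}\le e^{2a}$. Hence

$$0\le2h_\lambda(t)\le\frac{e^{-at}}{1-a}\le e^{-4a}\le(1+8a)^{-1/2}\le(1+4\lambda)^{-1/2}.$$

*2) $\frac34\le\lambda\le1$.* Here $h_\lambda(t)=e^{-t}\sinh(t\sqrt{1-\lambda})/\sqrt{1-\lambda}$, read as $te^{-t}$ at $\lambda=1$. It is nonnegative and decreases in $\lambda$. So $2h_\lambda(t)\le2e^{-t/2}\le2e^{-3}<5^{-1/2}$.

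*3) $\lambda>1$.* With $\beta=\sqrt{\lambda-1}$, we have $|h_\lambda(t)|\le e^{-t}\min(t,1/\beta)$. So

$$(1+4\lambda)h_\lambda(t)^2\le e^{-2t}(5t^2+4)\le184e^{-12}<\tfrac14.$$

This proves (15). By (13) and (14), $\pm H(t)\preceq\frac14\operatorname{diag}(B_i(\alpha/2))$ for $t\ge6/\alpha$. Put $\epsilon=\alpha\tau$. By (8) and a change of scale,

$$\frac{\eta_i}4B_i(\alpha/2)\le\frac1{2\pi}\int_0^\infty\frac{dy}{\sigma(1+\epsilon\sigma)},\qquad\sigma=\sqrt{y^2+\tfrac54}-1.$$

On $[0,2]$, we use $1/\sigma\le(y+2.12)/(y^2+\frac14)$. That part of the integral is at most $\frac12\ln17+4.24\arctan4<7.1$. On $[2,\infty)$, we use $\sigma\ge y-1$, which gives at most $\ln(1+1/\epsilon)$. Since $7.1/(2\pi)<\frac54$, the right-hand side is below $\Lambda(6/\epsilon)$. This proves (c).

### E. Remark 2

For $\alpha=0$, condition (C-iii) follows from $|\arg Y_i(s)|\le|\arg s|$. The derivation of (13) and (14) is unchanged, and now

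$$|h_\lambda(t)|\le\min(t,\lambda^{-1/2})\le\sqrt2\,(\lambda+t^{-2})^{-1/2}.$$

Hence $\|H(t)\|_2\le\sqrt2\max_iB_i(1/t)$. In (3), use $D_i(\sigma)\le\gamma$ for $y\le1/(\gamma m)$, and $D_i(\sigma)/\sigma\le1/(my^2)$ for larger $y$. This gives

$$B_i(1/t)\le\frac{2\gamma}\pi\Big(\operatorname{arsinh}\frac t{\gamma m}+1\Big).$$

Since $2\sqrt2<\pi$, (6) follows. ∎

## Appendix D: Proof of Theorem 2

We use Landau's theorem [11]. If $F(z)=\sum_ka_kz^k$ is bounded by 1 in the unit disk, then $|a_0+\dots+a_J|\le G_J$ for every $J$. For a given $J$, the sum equals $G_J$ for

$$F(z)=\frac{z^JP(1/z)}{P(z)},\qquad P(z)=\sum_{k=0}^J\xi_kz^k.$$

The polynomial $P$ has no zeros in the closed unit disk, because its coefficients are positive and strictly decreasing. So this $F$ is real rational and bounded by 1 on the closed disk, and $\sum_k|a_k|<\infty$.

### A. The Devices

Let $w=5\tau$, $0<\kappa<1$ and $0\le\alpha\le1/(2\tau)$. For a positive integer $\nu$, define

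$$\psi(s)=\Big(1+\frac{(s+2\alpha)w}\nu\Big)^{-\nu},\qquad W=\frac{1+\kappa F(\psi)}2,\qquad Y=\tau s+\frac1W.$$

For $\operatorname{Re}s\ge-2\alpha$, we have $|\psi|\le1$. Hence $\frac{1-\kappa}2\le|W|\le1$ and $\operatorname{Re}(1/W)\ge1$ there.

It follows that $D=1/Y$ satisfies (C-i) and (C-ii), with index 1 and inertia $\tau$. Moreover, $Y(s-2\alpha)$ is positive real, so (C-iii) holds by Remark 3.

### B. Their Step Responses

Let $h$ and $h_W$ be the step responses of $D$ and $W$. Since $W-D=\tau sWD$, the difference $h_W-h$ is $\tau$ times the impulse response of $WD$. By $|W|\le1$ and (11), its $L^2$ norm is at most $\sqrt{\tau/2}$. Its mean over $I=(Jw,(J+1)w)$ is therefore at most $\sqrt{\tau/(2w)}=10^{-1/2}$ in magnitude.

For $k\ge1$, the step response of $\psi^k$ is $\mathbb E[e^{-2\alpha X}\mathbf 1_{X\le t}]$, where $X$ is gamma distributed with mean $kw$ and variance $kw^2/\nu$. It lies in $[0,1]$. For $t\in I$, it tends to $r^k\mathbf 1_{k\le J}$ as $\nu\to\infty$, where $r=e^{-2\alpha w}$. By dominated convergence, the mean of $h_W$ over $I$ tends to $\frac12+\frac\kappa2\sum_{k\le J}a_kr^k$.

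Put $s_k=a_0+\dots+a_k$. Landau's theorem gives $s_J=G_J$ and $|s_k|\le G_J$ for $k<J$. Summation by parts yields

$$\sum_{k\le J}a_kr^k=r^Js_J+(1-r)\sum_{k<J}r^ks_k\ge(2r^J-1)G_J\ge(1-20\alpha\tau J)G_J.$$

Therefore

$$\liminf_{\nu\to\infty}\ \sup_Ih\ \ge\ \frac12+\frac\kappa2(1-20\alpha\tau J)G_J-\frac1{\sqrt{10}}.\tag{16}$$

### C. Choice of Parameters

*1) Part (a).* Put $x=t/\tau\ge5$. Take $\alpha=0$ and $J=\lfloor x/5\rfloor-1$. Then $I\subset[0,t]$ and $J+2>x/5$. By (12), the right-hand side of (16) at $\kappa=1$ is at least

$$1+\frac1{2\pi}\ln\frac x{10}-\frac1{\sqrt{10}}>0.31+\frac{\ln x}{2\pi}.$$

On the other hand, $\Lambda(x)-1<0.29+\frac{\ln x}{2\pi}$ for $x\ge5$. Choose $\kappa$ close to 1, and then $\nu$ large.

*2) Part (b).* Take $J=\lfloor e^\ell/\ell\rfloor$. Then $20\alpha\tau J\le20/\ell\le1$, and (12) gives $G_J\ge(\ell-\ln\ell)/\pi$. At $\kappa=1$, the right-hand side of (16) exceeds $\frac1{2\pi}(\ell-\ln\ell)-\frac{10}\pi$. Since $10/\pi<4$, we conclude as in part (a).

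*3) Part (c).* Let $Y_0=ms+d$ describe the given VSM. Use the construction with $\alpha=0$ and $\tau=2m/d$, and set

$$\tilde Y=\frac d2\,Y=ms+\frac d{1+\kappa F(\psi)}.$$

This device satisfies (1-i) and (1-ii). It has inertia $m$, so it satisfies (1-vii). On the imaginary axis,

$$|\tilde Y-Y_0|\le\frac{\kappa d}{1-\kappa}\le\frac\kappa{1-\kappa}|Y_0|.$$

Thus one small $\kappa\in(0,\frac13]$ ensures (1-iv), (1-v), (1-vi) and (1-viii) for all $J$ and $\nu$.

For $\omega\ge0$, we have $\arg Y_0\in[0,\frac\pi2)$ and $|\arg(\tilde Y/Y_0)|\le\frac\pi6$. Together with $\operatorname{Re}\tilde Y>0$, this gives (1-iii).

The step response of $1/\tilde Y$ is $2h/d$. Since $G_J\to\infty$, (16) shows that its peak can be made arbitrarily large. ∎

## Appendix E: Proof of Proposition 2

Let $Y$ describe the device, and put $\phi(s)=sY(s)$ and $u(s)=s^2+2\alpha s$. It suffices to find a network for which $\operatorname{diag}(sY_i(s))+L$ is finite and singular at some $s_0\in Q_\alpha$. Then $T$ has a pole at $s_0$.

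*1) The function $\phi$ takes a negative real value at some $s_0\in Q_\alpha$.* Join two copies of the device by a line of Laplacian weight $-\phi(s_0)/2$. Then $(1,-1)^\top$ is a null vector. By the open mapping theorem, this case includes any zero or pole of $\phi$ in $Q_\alpha$.

*2) Otherwise.* Now $\vartheta=\arg\phi\in(-\pi,\pi)$ is bounded and harmonic in $Q_\alpha$. It tends to 0 on $(0,\infty)$. At every other boundary point except $0$ and $\infty$, the function $\arg u\in(0,\pi)$ tends to $\pi$.

Suppose that $\vartheta\ge\arg u-\pi$ throughout $Q_\alpha$. Then $\liminf\vartheta\ge0$ at all boundary points but two. The maximum principle for bounded harmonic functions gives $\vartheta\ge0$. This implies (C-iii), a contradiction.

Hence $\arg u(s_0)-\vartheta(s_0)>\pi$ for some $s_0\in Q_\alpha$. The numbers $1/\phi(s_0)$ and $1/u(s_0)$ then have arguments in $(0,\pi)$ and $(\pi,2\pi)$, respectively, which differ by less than $\pi$. The open cone that they span contains the negative real axis. So there are $a,\beta>0$ with

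$$\frac1{\phi(s_0)}+\frac1{a\,u(s_0)}=-\frac1\beta.$$

Build a star with $k\ge m_0/a$ leaves and lines of weight $\beta$. Each leaf carries the device, and the hub carries the VSM $ka(s+2\alpha)$. Assign the value $x=1/\phi(s_0)$ to each leaf and $y=-1/(a\,u(s_0))$ to the hub. Since $\beta(x-y)=-1$,

$$\phi(s_0)x+\beta(x-y)=0,\qquad ka\,u(s_0)y+k\beta(y-x)=0.$$

This is the required null vector. ∎
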